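# On Degrees of Diversity and Conditional Independence in Dempster-Shafer Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far the positivity assumption in Shenoy's theory of conditional independence for belief functions can be relaxed. Kłopotek proposed to require only *diversity*, that is, non-zero commonality of singletons. Call a belief function $k$-diverse if every non-empty set of at most $k$ points has non-zero commonality. We consider proper belief functions on finite frames of unrestricted size, and prove that each step in $k$ brings new laws of independence. For every $k\ge1$ there is an inference rule in at most $k+10$ variables which holds for all $k$-diverse belief functions and fails for a $(k-1)$-diverse one. Moreover, among the rules in $n$ variables for which some $k$ suffices, the least sufficient $k$ is not bounded by any computable function of $n$. The intersection axiom, which Kłopotek claimed for $k=1$, fails for every $k$.

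## 1 Introduction

Qualitative reasoning about relevance uses rules which derive one statement of conditional independence from others. The best known are the graphoid axioms of Pearl and Paz [10]. Which rules are valid depends on the calculus of uncertainty [14], and also on the zeros that a valuation is allowed to have.

Shenoy [13] defined conditional independence for Dempster-Shafer theory (DST) by factorization. Four of the graphoid axioms always hold for his notion. The fifth, intersection, holds when the commonality function is positive on all sets. This assumption excludes every non-trivial probabilistic belief function. Kłopotek [7] therefore proposed to ask for positive commonality of singletons only, and called for further study of how zeros of the commonality function affect the graphoid properties.

Between the two assumptions lies a natural scale, on which one asks for positive commonality of all sets with at most $k$ points. Probability theory has no such scale, since a probabilistic belief function gives commonality zero to every pair of points. One might hope that a small $k$ already yields all the rules that any $k$ yields. A weaker hope is that a sufficient $k$ can be computed from the size of the rule.

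We refute both hopes. For proper belief functions on arbitrary finite frames, let $L_k$ be the set of rules valid at level $k$, and let $L_+$ be the set of rules valid under Shenoy's positivity. Then

$$L_0\subsetneq L_1\subsetneq L_2\subsetneq\cdots\subsetneq\bigcup_k L_k\subsetneq L_+ .$$

For rules in $n$ variables the chain $(L_k)$ must become constant, but the level at which it does so has no computable bound in terms of $n$.

Section 2 fixes the notation. Section 3 recalls Shenoy's independence and derives two tools from it. Section 4 discusses Kłopotek's condition and introduces its higher degrees. Section 5 proves the results just described, and Section 6 compares them with earlier work.

## 2 Basic Definitions

Each variable $X$ has a finite non-empty frame $\Xi_X$. For a finite set $p$ of variables, $\Xi_p$ is the product of their frames, and its elements are called *points*. Juxtaposition, as in $pq$ or $pX$, denotes union of sets of variables. The projection of a set of points $A$ onto $p$ is $A^{\downarrow p}$. A *box* is a product of non-empty subsets of the individual frames.

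**Definition 1.** A (proper) *belief function* on the variables $v$ is given by masses $m(F)\ge0$ on the non-empty sets $F\subseteq\Xi_v$, with sum 1. The sets of positive mass are *focal*. For $p\subseteq v$, and a non-empty set $A$ of points over any set of variables containing $p$, the *marginal commonality* is

$$Q_p(A)=\sum\{m(F): A^{\downarrow p}\subseteq F^{\downarrow p}\}.$$

In particular $Q_\emptyset=1$. A non-empty set $A\subseteq\Xi_p$ is *covered* if $Q_p(A)>0$. The belief function is *positive* if $\Xi_v$ is focal.

Thus a set is covered exactly when it lies in the projection of a single focal set.

**Definition 2.** A *statement* is an expression $q\perp r\mid p$ with pairwise disjoint sets of variables $p,q,r$. An empty $p$ is omitted. A *rule* consists of a finite set of statements, its premises, and one further statement, its conclusion.

**Definition 3.** A *relation* is a set of points. It *satisfies* $q\perp r\mid p$ if, whenever it contains points $x,y$ which agree on $p$, it contains a point which agrees with $x$ on $pq$ and with $y$ on $pr$.

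This is the embedded multivalued dependency of database theory [3]. The definition also makes sense for infinite frames, which will occur once, in the proof of Theorem 5.

## 3 Shenoy's Conditional Independence

Dempster's rule multiplies commonality functions. Shenoy's definition [13, Definition 3.1] therefore takes the following form.

**Definition 4.** The statement $q\perp r\mid p$ *holds* for a belief function if there are non-negative set functions $\alpha,\beta$ such that

$$Q_{pqr}(A)=\alpha(A^{\downarrow pq})\,\beta(A^{\downarrow pr})$$

for all non-empty $A\subseteq\Xi_{pqr}$.

By [13, Lemma 3.1] this is equivalent to the identity

$$Q_{pqr}(A)\,Q_p(A)=Q_{pq}(A)\,Q_{pr}(A)\quad\text{for all non-empty }A\subseteq\Xi_{pqr}. \tag{1}$$

This form of independence is also studied in [1]. We shall use three consequences of (1).

- If $q\perp r\mid p$ holds, and $A\subseteq\Xi_{pqr}$ has covered projections onto $pq$ and $pr$, then $A$ is covered.
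- If every focal set projects onto a single point of $\Xi_{pqr}$, then (1) is ordinary probabilistic conditional independence.
- If $s\perp q\mid pr$ and $s\perp r\mid pq$ hold, then for $A\subseteq\Xi_{pqrs}$ with $Q_{pqr}(A)>0$,

$$\frac{Q_{pqs}(A)}{Q_{pq}(A)}=\frac{Q_{pqrs}(A)}{Q_{pqr}(A)}=\frac{Q_{prs}(A)}{Q_{pr}(A)}. \tag{2}$$

For $t\ge1$, let $R_t$ be the set of all sequences of $t$ points which lie in a common focal set, repetitions being allowed. We regard $R_t$ as a relation in which a variable $X$ takes values in $\Xi_X^t$.

**Lemma 1.** *If a statement holds for a belief function, then every focal set and every $R_t$ satisfies it. If there is only one focal set, then every statement satisfied by that set holds.*

*Proof.* Let the statement be $q\perp r\mid p$. Let $F$ be focal, and let $x,y\in F^{\downarrow pqr}$ agree on $p$. Let $z$ agree with $x$ on $pq$ and with $y$ on $pr$. The sets $\{x,y\}$ and $\{x,y,z\}$ have the same projections onto $pq$ and $pr$, hence the same commonality. Since masses are non-negative, $z\in F^{\downarrow pqr}$.

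Given two sequences in $R_t$ which agree on $p$, combine them term by term in the same way. The resulting set of points has covered projections onto $pq$ and $pr$, so it is covered. Extending its points within one focal set gives the required element of $R_t$.

If $F$ is the only focal set and satisfies the statement, then $A\subseteq F^{\downarrow pqr}$ exactly when $A^{\downarrow pq}\subseteq F^{\downarrow pq}$ and $A^{\downarrow pr}\subseteq F^{\downarrow pr}$. This is a factorization. ∎

**Lemma 2.** *Suppose that $s\perp q\mid pr$ and $s\perp r\mid pq$ hold. Let $w\in\Xi_p$ and $x,x'\in\Xi_q$, and suppose that $\{w\}\times\{x,x'\}\times\{y\}$ is covered for some $y\in\Xi_r$. If $F$ is focal, $(w,x)\in F^{\downarrow pq}$ and $(w,x',z')\in F^{\downarrow pqs}$, then $(w,x,z')\in F^{\downarrow pqs}$.*

*Proof.* Choose $z$ with $(w,x,z)\in F^{\downarrow pqs}$. Put

$$A=\{(w,x,y,z),(w,x',y,z')\},\qquad A'=A\cup\{(w,x,y,z')\}.$$

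These sets have the same projections onto $pqr$ and onto $prs$. By (2), $Q_{pqs}(A)=Q_{pqs}(A')$. So every focal set counted in $Q_{pqs}(A)$, and in particular $F$, is counted in $Q_{pqs}(A')$. ∎

## 4 Kłopotek's Notion of Diversity

Kłopotek [7] calls a belief function *diverse* if all singletons are covered. His *intrinsic independence* amounts to Shenoy's independence together with diversity. The last theorem of [7] asserts that diverse proper belief functions obey the intersection axiom

$$s\perp q\mid pr,\quad s\perp r\mid pq\quad\Longrightarrow\quad s\perp qr\mid p .$$

This assertion is incorrect.

**Example 1.** Let $X,Y,S$ be binary, and give mass $1/4$ to each of the sets

$$\{000,111\},\quad\{001,110\},\quad\{010,101\},\quad\{100,011\}.$$

Every singleton is covered. A set $A$ lies in a focal set exactly when $X+Y$ and $Y+S$ are constant on $A$ modulo 2, and its commonality is then $1/4$. Hence $S\perp X\mid Y$ holds, and by symmetry so do $S\perp Y\mid X$ and $X\perp Y\mid S$. The focal set $\{000,111\}$ satisfies neither $S\perp XY$ nor $X\perp Y$, so both fail by Lemma 1.

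The proof in [7] joins sets by paths of covered sets and takes the existence of these paths to follow from diversity. In Example 1 no such path leads from a two-point set in $\Xi_{XY}$ to a singleton. This suggests covering larger sets.

**Definition 5.** A belief function is *$k$-diverse* if every non-empty set of at most $k$ points is covered. Every belief function is 0-diverse. The set $L_k$ consists of the rules whose conclusion holds for every $k$-diverse belief function, on any finite frames, for which the premises hold. The set $L_+$ is defined in the same way for positive belief functions. The *order* of a rule is the least $k$ such that it belongs to $L_k$, and is infinite if there is no such $k$.

Clearly $L_k\subseteq L_{k+1}\subseteq L_+$, and marginals of a $k$-diverse belief function are $k$-diverse. The next lemma places a belief function which is far from diverse inside a $k$-diverse one.

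**Lemma 3.** *Let $k\ge1$. Let $m^1$ be a belief function on $v$ whose focal sets are boxes and whose marginal on a variable $J\in v$ is $k$-diverse. Let $W$ be a new variable. Then there is a $k$-diverse belief function $m$ on $vW$ such that:*

1. *$J\perp W$ holds;*
2. *for disjoint $p,q,r\subseteq v$, the statement $q\perp r\mid pW$ holds for $m$ exactly when $q\perp r\mid p$ holds for $m^1$.*

*If $m^1$ has rational masses, $m$ can be chosen with rational masses.*

*Proof.* Let $m^0$ be the distribution of a random box with independent sides. The side for $J$ follows the marginal of $m^1$, and each other side is uniform on the non-empty subsets of its frame. Then $m^0$ is $k$-diverse, all statements hold for it, and every focal set of $m^1$ is focal for it.

Let $|\Xi_W|=k+1$. Let $\nu$ give mass $\delta>0$ to $\Xi_W$ and divide the remaining mass equally among the other non-empty subsets. For a box $F\subseteq\Xi_v$ and a non-empty $D\subseteq\Xi_W$, put

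$$m(F\times D)=\nu(D)\,m^0(F)+\delta\,(-1)^{|\Xi_W\setminus D|}\bigl(m^1(F)-m^0(F)\bigr).$$

These numbers sum to 1. For $D=\Xi_W$ the value is $\delta m^1(F)$. The other values are non-negative for all small $\delta$, and we take $\delta$ rational.

Write $Q^0,Q^1,Q^\nu$ for the commonalities of $m^0,m^1,\nu$. The alternating sum over $D\supseteq A^{\downarrow W}$ vanishes unless $A^{\downarrow W}=\Xi_W$. Hence, for every $p\subseteq v$,

$$Q_{pW}(A)=Q^\nu(A^{\downarrow W})\cdot\begin{cases}Q^0_p(A)&\text{if }A^{\downarrow W}\ne\Xi_W,\\ Q^1_p(A)&\text{if }A^{\downarrow W}=\Xi_W.\end{cases}$$

Sets of at most $k$ points fall under the first case, so $m$ is $k$-diverse. Claim 1 follows from $Q^0_J=Q^1_J$, and claim 2 follows from (1). ∎

Take for $m^1$ the probability distribution in which $X=Y=S$ is a fair bit and $J$ has a one-element frame. For every $k\ge1$ we obtain a $k$-diverse belief function for which $S\perp X\mid YW$ and $S\perp Y\mid XW$ hold, while $S\perp XY\mid W$ fails. So the intersection axiom has infinite order. It belongs to $L_+$ by [13, Theorem 3.5], and hence $\bigcup_kL_k\ne L_+$.

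## 5 Main Result

After Section 4 one may doubt that diversity yields any rule at all. We first show that Kłopotek's original condition does.

**Theorem 1.** *Let $v=\{V_1,\dots,V_5\}$. The rule in eleven variables with the following premises and the conclusion $X\perp Y$ has order 1.*

- (a) $S\perp X\mid Y$, $\ S\perp Y\mid X$, $\ X\perp Y\mid S$;
- (b) $X\perp B$, $\ C\perp B$, $\ X\perp Y\mid BC$;
- (c) $CY\perp\hat B\mid B$, $\ CY\perp B\mid\hat B$;
- (d) $V_i\perp V_1\cdots V_{i-1}$ for $2\le i\le5$;
- (e) $C\perp YB\mid v\setminus V_i$ for $1\le i\le5$.

*Proof.* To see that the rule is not in $L_0$, take a single focal set with one point for each value of $v$ in $\{0,1\}^5$. The other coordinates are given by the table.

| $V_1+\dots+V_5$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $C$ | 1 | 1 | 2 | 2 | 3 | 3 |
| $B=\hat B$ | 1 | 0 | 0 | 1 | 1 | 0 |
| $X=Y=S$ | 0 | 0 | 0 | 1 | 1 | 1 |

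This relation satisfies (a), (c) and (d) by construction. It satisfies (b) because all values of $XB$ and of $CB$ occur, and $BC$ determines $X$. It satisfies (e) because neighbouring columns agree on $C$ or on $YB$. It does not satisfy $X\perp Y$. By Lemma 1 the rule fails.

Now let the premises hold for a diverse belief function. We claim that every focal set $F$ has

$$F^{\downarrow XS}=F^{\downarrow X}\times F^{\downarrow S}. \tag{3}$$

By Lemma 1, $F$ satisfies all the premises. Let $x,x'\in F^{\downarrow X}$ and fix $b\in F^{\downarrow B}$. By $X\perp B$ there are points $a_0,a_5\in F$ with $XB$-values $(x,b)$ and $(x',b)$. By (d), $F^{\downarrow v}$ is a box. So there are $a_1,\dots,a_4\in F$ such that $a_{i-1}$ and $a_i$ agree on $v\setminus V_i$ for $1\le i\le5$. Let $(c_i,y_i,b_i)$ be the $CYB$-value of $a_i$. By $C\perp B$ we may choose $x_i$ with $(x_i,b,c_i)\in F^{\downarrow XBC}$, taking $x_0=x$ and $x_5=x'$.

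Fix $i\ge1$ and put $D=\{c_{i-1},c_i\}\times\{y_i\}$. By (e), $D\times\{b_i\}\subseteq F^{\downarrow CYB}$. Take any $\hat b\in\Xi_{\hat B}$. The singletons $\{(b_i,\hat b)\}$ and $\{(b,\hat b)\}$ are covered, by diversity. The first statement of (c) now shows that $D\times\{\hat b\}$ is covered, and the second shows that $D\times\{b\}$ is covered. Consequently the set

$$\{(x_{i-1},y_i,b,c_{i-1}),\ (x_i,y_i,b,c_i)\}\subseteq\Xi_{XYBC}$$

has covered projections onto $XBC$ and $YBC$. By $X\perp Y\mid BC$ it is covered, and so is its projection $\{x_{i-1},x_i\}\times\{y_i\}$.

Lemma 2, with $p=\emptyset$, shows that $x_{i-1}$ and $x_i$ occur with the same values of $S$ in $F$. The same is therefore true of $x$ and $x'$, which proves (3).

Finally, fix $x^*\in\Xi_X$, and let $A\subseteq\Xi_{XY}$ have $Q_X(A)>0$. By (3), $A^{\downarrow X}\times\{z\}$ is covered for some $z\in\Xi_S$. By diversity $\{(x^*,z)\}$ is covered too. Apply (2) twice, with $s=Y$, $q=X$, $r=S$ and $p=\emptyset$:

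$$\frac{Q_{XY}(A)}{Q_X(A)}=\frac{Q_{SY}(\{z\}\times A^{\downarrow Y})}{Q_S(\{z\})}=\frac{Q_{XY}(\{x^*\}\times A^{\downarrow Y})}{Q_X(\{x^*\})}.$$

The last expression is a function $\beta(A^{\downarrow Y})$. So $Q_{XY}(A)=Q_X(A)\beta(A^{\downarrow Y})$, and this is also true when $Q_X(A)=0$. Hence $X\perp Y$ holds. ∎

For higher orders we use a general construction. It turns a system of deductions about points of a relation into a rule, whose order is controlled by the number of points that a deduction needs.

**Definition 6.** A *scheme* $\Pi$ consists of:

- disjoint finite sets $v$ of *visible* and $h$ of *hidden* variables;
- a set $\Sigma$ of statements on $v$;
- a set of *clauses* $q\to H$, where $H\in h$ and $q\subseteq vh\setminus H$;
- a *goal* $(p_0,H_0)$, where $p_0\subsetneq v$ and $H_0\in h$.

Let $E$ be a relation on $v$. For visible $U$, let $\sim_U$ be agreement on $U$. For hidden $H$, let the $\sim_H$ be the least equivalence relations on $E$ which respect all clauses. Respecting $q\to H$ means that $x\sim_Hy$ whenever $x\sim_Uy$ for all $U\in q$. We say that $E$ *links* $x$ and $y$ if $x,y\in E$ and $x\sim_{H_0}y$.

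**Definition 7.** The rule $\rho(\Pi)$ uses the variables of $\Pi$, a copy $\hat H$ of each hidden variable $H$, and five further variables $Z,J,T,S,W$. Let $u$ consist of $v$, $h$, the copies and $Z$. Write $[q\Rightarrow U]$ for the statement $U\perp(u\setminus qU)\mid q$. The premises are $J\perp W$ and the following statements, **each with $W$ added to its conditioning set**:

- (P1) the statements of $\Sigma$;
- (P2) $J\perp T\mid vZ$, $\ J\perp vZ\mid T$, $\ v\perp Z\mid J$;
- (P3) $[H\Rightarrow\hat H]$ and $[\hat H\Rightarrow H]$ for each $H\in h$, and $[qZ\Rightarrow H]$ for each clause $q\to H$;
- (P4) $S\perp H_0\mid v$, $\ S\perp v\mid H_0$.

The conclusion is $S\perp(v\setminus p_0)\mid p_0W$.

The variable $W$ will let us apply Lemma 3. Under $k$-diversity, $J\perp W$ and (P2) force any $k$ values of $v$ to occur with a common value of $Z$. For a fixed value of $Z$, (P3) carries out the deductions of the scheme. Then (P4) converts their outcome into an independence.

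**Theorem 2.** *Let $k\ge2$. Suppose that in every finite relation on $v$ satisfying $\Sigma$, any two points which agree on $p_0$ are linked by a subset with at most $k$ points. Then $\rho(\Pi)\in L_k$.*

*Proof.* Let the premises hold for a $k$-diverse belief function.

*Step 1. Every focal set $F$ has $F^{\downarrow JvZW}=F^{\downarrow J}\times F^{\downarrow vZW}$.*

Let $j\in F^{\downarrow J}$ and $(a,w)\in F^{\downarrow vZW}$, where $a\in\Xi_{vZ}$. By $J\perp W$ and Lemma 1, there is $a'$ with $(j,a',w)\in F^{\downarrow JvZW}$. Apply Lemma 2 with $s=J$, $q=vZ$, $r=T$ and $p=W$. The set that must be covered has at most two points, and $k\ge2$. We obtain $(j,a,w)\in F^{\downarrow JvZW}$, as required.

For the next two steps, fix $t\ge1$ and a sequence $w\in\Xi_W^t$ whose set of terms is covered. Let $R^*$ consist of the elements of $R_t$ with $W$-value $w$. By Lemma 1, $R^*$ satisfies (P1)–(P3) as displayed, without $W$. In particular the finite relation $R=(R^*)^{\downarrow v}$ satisfies $\Sigma$.

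*Step 2. If $E\subseteq R$ and $1\le|E|\le k$, then $E\times\{z\}\subseteq(R^*)^{\downarrow vZ}$ for some $z\in\Xi_Z^t$.*

For each $x\in E$ choose a focal set whose projection onto $vW$ contains the $t$ terms of $(x,w)$. Choose a value $j_x$ of $J$ occurring in that focal set, and let $\mathbf j_x$ be the constant sequence $(j_x,\dots,j_x)$. By Step 1, $(x,\mathbf j_x)\in(R^*)^{\downarrow vJ}$.

The set $\{j_x:x\in E\}$ is covered, by $k$-diversity. By $J\perp W$, there is one focal set $F$ in which all the $j_x$ and all terms of $w$ occur. Choose $z\in\Xi_Z^t$ so that the terms of $(z,w)$ lie in $F^{\downarrow ZW}$. By Step 1, $(z,\mathbf j_x)\in(R^*)^{\downarrow ZJ}$ for every $x\in E$. Since $R^*$ satisfies $v\perp Z\mid J$, we get $(x,z)\in(R^*)^{\downarrow vZ}$.

*Step 3. If $x,y\in R$ agree on $p_0$, then $(x,c),(y,c)\in(R^*)^{\downarrow vH_0}$ for some $c\in\Xi_{H_0}^t$.*

Put $R'=(R^*)^{\downarrow u}$. For hidden $H$, call two values of $H$ *adjacent* if they occur in $R'$ with a common value of $\hat H$. Let $\approx_H$ be the equivalence generated by adjacency.

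In any point of $R'$, the value of $H$ can be replaced by an equivalent value without leaving $R'$, changing no other coordinate except $\hat H$. Indeed, suppose that $c$ and $c'$ both occur with $\hat c$, and that the point has $H$-value $c$. By $[H\Rightarrow\hat H]$ we may set $\hat H$ to $\hat c$. By $[\hat H\Rightarrow H]$ we may then set $H$ to $c'$. The general case follows by repetition.

Choose $E\subseteq R$ which links $x$ and $y$ and has at most $k$ points. By Step 2, the points of $E$ extend to points of $R'$ with one and the same $Z$-value. Fix such extensions. Let $\simeq_H$ relate two points of $E$ when their extensions have $\approx_H$-equivalent values of $H$.

The relations $\simeq_H$ respect every clause $q\to H$. To see this, take two extensions which agree on the visible variables of $q$ and are equivalent on its hidden variables. By replacements we can make the first agree with the second on $qZ$. As $H\notin q$, this leaves its $H\hat H$-value unchanged. By $[qZ\Rightarrow H]$, the $H$-value of the second then occurs with the $\hat H$-value of the first. So the two $H$-values are adjacent.

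By minimality of the relations $\sim_H$ we have $x\simeq_{H_0}y$. One more replacement gives the common value $c$.

*Step 4. The conclusion holds.*

For $A\subseteq\Xi_{SvW}$ with $Q_{vW}(A)>0$, put $\gamma(A)=Q_{SvW}(A)/Q_{vW}(A)$. Let $A,A'$ be two such sets with the same projection onto $Sp_0W$. List the pairs in $A\times A'$ which agree on $Sp_0W$, and let $t$ be their number. Every point of $A$ and of $A'$ occurs in the list. So $A$ and $A'$ are the sets of terms of sequences $(b,x,w)$ and $(b,y,w)$ of length $t$. For this $w$, the sequences $x,y$ belong to $R$ and agree on $p_0$.

Take $c$ from Step 3. By (P4), equation (2) applies to the sets of terms of $(b,x,c,w)$ and of $(b,y,c,w)$. If $D$ is the set of terms of $(b,c,w)$, it gives

$$\gamma(A)=\frac{Q_{SH_0W}(D)}{Q_{H_0W}(D)}=\gamma(A').$$

Hence $Q_{SvW}(A)=Q_{vW}(A)\,\beta(A^{\downarrow Sp_0W})$ for some $\beta\ge0$. Both sides vanish when $Q_{vW}(A)=0$, so this is the required factorization. ∎

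**Theorem 3.** *Let $k\ge1$. Let $P$ be a probability distribution on a finite frame $\Xi_v$ for which $\Sigma$ holds. Let $R$ be its support and let $o\in R$. Suppose that a function $\sigma$ on $R$ has these properties:*

1. *$\sigma(x)\ne\sigma(y)$ for some $x,y\in R$ which agree on $p_0$;*
2. *$\sigma(x)=\sigma(y)$ whenever $x,y$ are linked by a set $E$ with $o\in E\subseteq R$ and $|E|\le k+1$.*

*Then $\rho(\Pi)$ fails for some $k$-diverse belief function. If $P$ is rational, its masses can be chosen rational.*

*Proof.* Let $\Xi_Z$ be the family of all sets $E$ with $o\in E\subseteq R$ and $|E|\le k+1$. Let $\Xi_J=R$. Draw $x$ from $P$, and then draw $E$ uniformly from the members of $\Xi_Z$ which contain $x$. Each pair with $x\in E$ has a positive probability $\lambda(x)$ which does not depend on $E$.

We associate a box with the pair $(x,E)$. All its sides except the one for $J$ are singletons, given by

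$$v=x,\qquad Z=E,\qquad T=(x,E),\qquad S=\sigma(x),$$

$$H=\hat H=\text{the class of }x\text{ under }\sim_H\text{ in }E.$$

Its side for $J$ is $\{x\}$ if $x\ne o$, and is the set $E$ if $x=o$. Let $m^1$ be the distribution of this box. Any $k$ points of $R$ lie in a member of $\Xi_Z$, so the case $x=o$ shows that the marginal on $J$ is $k$-diverse.

We check that (P1)–(P4), without $W$, hold for $m^1$. Statements (P1) hold because they hold for $P$.

Suppose that, throughout all focal sets, $q$ is one fixed function of $p$. Then $q\perp r\mid p$ holds for every $r$ disjoint from $pq$. Indeed, $Q_{pqr}(A)$ equals $Q_{pr}(A)$ times the indicator that $A^{\downarrow pq}$ lies in the graph of the function. This gives (P3) and the first two statements of (P2). It also gives (P4), since $S$ is a function of $v$ and, by property 2, a function of $H_0$.

It remains to check $v\perp Z\mid J$. The commonality $Q^1_{vZJ}(A)$ vanishes unless $A^{\downarrow v}$ and $A^{\downarrow Z}$ are singletons. In that case $A=\{x\}\times\{E\}\times D$ for a non-empty $D\subseteq R$, and

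$$Q^1_{vZJ}(A)=\lambda(x)\,\mathbf 1[x=o\text{ or }D=\{x\}]\cdot\mathbf 1[D\subseteq E].$$

This is a function of $A^{\downarrow vJ}$ times a function of $A^{\downarrow ZJ}$, and the two singleton conditions can be included in the respective factors.

On the other hand, $S\perp(v\setminus p_0)\mid p_0$ fails for $m^1$, by property 1 and because $S$ is a function of $v$. Lemma 3 now supplies a $k$-diverse belief function for which all premises of $\rho(\Pi)$ hold and the conclusion fails. ∎

**Theorem 4.** *For every $k\ge1$ there is a rule of order exactly $k$ in at most $k+10$ variables. Hence $L_{k-1}\subsetneq L_k$.*

*Proof.* Theorem 1 covers $k=1$. Let $k=n+1$ with $n\ge1$. Take visible variables $V_0,V_1,\dots,V_n$ and hidden variables $H,H_0$. Let $\Sigma$ consist of the statements $V_i\perp V_1\cdots V_{i-1}$ for $2\le i\le n$. The clauses are

$$\{V_1,\dots,V_n\}\setminus V_i\to H\quad(1\le i\le n),\qquad V_0H\to H_0,$$

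and the goal is $(\{V_0\},H_0)$. The rule $\rho(\Pi)$ has $k+9$ variables.

A set $E$ links two of its points exactly when they agree on $V_0$ and are joined by a path in $E$ whose steps each change at most one of $V_1,\dots,V_n$.

A non-empty relation satisfying $\Sigma$ projects onto a box in $V_1,\dots,V_n$. Any two of its points are therefore joined by such a path with at most $n+1$ points. By Theorem 2, $\rho(\Pi)\in L_{n+1}$.

For the lower bound, write points as $(V_0;V_1,\dots,V_n)$. Let $R$ consist of the points $(\xi;\xi)$ for $\xi\in\{0,1\}^n$, together with two more points $(\star;0,\dots,0)$ and $(\star;1,\dots,1)$. Choose $P$ with support $R$ and uniform marginal on $V_1,\dots,V_n$. Let $o$ be the point $(\xi;\xi)$ with $\xi=(0,\dots,0)$, and let $\sigma$ be the identity.

The starred points agree on $V_0$, so property 1 of Theorem 3 holds. No other pair of distinct points agrees on $V_0$. A set which contains $o$ and links the starred points contains these three points, and also a point with $V_1+\dots+V_n=i$ for each $i=1,\dots,n-1$. It therefore has at least $n+2$ points. So property 2 holds at level $n$, and $\rho(\Pi)\notin L_n$. ∎

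Up to renaming, there are finitely many rules in $n$ variables. Let $\kappa(n)$ be the largest finite order among them. It is the degree of diversity beyond which no further degree brings a new rule in $n$ variables.

**Theorem 5.** *There is no computable function $\varphi$ with $\kappa(n)\le\varphi(n)$ for all $n$. Moreover, it is undecidable whether a given rule has finite order.*

*Proof.* By the Novikov-Boone theorem [12, Chapter 12], it is undecidable whether a word equals 1 in a finitely presented group. The instances where it does equal 1 are recursively enumerable, so the remaining instances are not.

By adding generators for the identity, for inverses and for prefixes of words, we can effectively bring each instance to the following form. The group $G$ has a finite set $\Gamma$ of generators, containing a letter $e$. Every defining relation is $fg=l$ with $f,g,l\in\Gamma$. The relations include $ef=f$ and $fe=f$ for all $f\in\Gamma$. The question is whether a given letter $a$ equals 1 in $G$.

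We build a scheme from these data, using the encoding of presentations by generalized Dowling geometries (see [8]). The visible variables are $X_1,X_2,X_3$ and $D^f_{ij}$, for $f\in\Gamma$ and $ij\in\{12,23,13\}$. Call each set $\{X_i,X_j,D^f_{ij}\}$ a *line*. Let $\Sigma$ consist of $X_1X_2\perp X_3$ and of $U\perp U'$ for any two variables of a line. Consider the following *dependencies*:

- any two variables of a line determine the third;
- $D^f_{12}$ and $D^g_{23}$ determine $D^l_{13}$, for each defining relation $fg=l$.

For each visible $U$ there is a hidden variable $\bar U$. The clauses are $U\to\bar U$ for all visible $U$, together with the dependencies written in the barred variables. The goal is $(\{D^a_{13}\},\bar D^e_{13})$. We show that $\rho(\Pi)$ has finite order exactly when $a=1$.

*Case $a=1$.* Let $R$ be any relation satisfying $\Sigma$, possibly infinite. Let $x,y\in R$ agree on $D^a_{13}$. Form the equivalences of Definition 6 on $E=R$. Replace each coordinate $U$ of each point by the $\sim_{\bar U}$-class of that point. Call the resulting relation $\bar R$, and let $\bar x,\bar y$ be the images of $x,y$.

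The relation $\bar R$ obeys the dependencies. By the clauses $U\to\bar U$, each new coordinate is a function of the corresponding old one. As the statements of $\Sigma$ have empty conditioning sets, $\bar R$ still satisfies them.

Let $\Omega_i$ be the set of values of $X_i$ in $\bar R$. The statements and dependencies for the line $\{X_i,X_j,D^f_{ij}\}$ give a bijection $f_{ij}:\Omega_j\to\Omega_i$ with the following property: a point of $\bar R$ agrees with $\bar x$ on $D^f_{ij}$ exactly when $X_i=f_{ij}(X_j)$ at that point.

Every element of $\Omega_1\times\Omega_2\times\Omega_3$ occurs in $\bar R$. So the dependency for $fg=l$ gives $f_{12}g_{23}=l_{13}$. In particular $f_{12}e_{23}=f_{13}=e_{12}f_{23}$ for all $f$. It follows that

$$l_{13}=f_{13}\,e_{13}^{-1}\,g_{13}\quad\text{for each defining relation }fg=l.$$

Thus $f\mapsto e_{13}^{-1}f_{13}$ defines a homomorphism from $G$ to the permutations of $\Omega_3$. Since $a=1$, we have $a_{13}=e_{13}$. So $\bar y$ agrees with $\bar x$ on $D^e_{13}$, which means that $R$ links $x$ and $y$. A derivation of $x\sim_{H_0}y$ from the clauses and the laws of equivalence uses finitely many points. Hence a finite subset of $R$ links $x$ and $y$.

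The size of this subset can be bounded independently of $R,x,y$. View a relation as a first-order structure on its points, with one equivalence for each visible variable and with constants $x,y$. Satisfying $\Sigma$ is a first-order property. So is the property that no set of at most $k$ points links $x$ and $y$, because linking depends only on the pattern of agreements within the set. If no $k$ served as a bound, the compactness theorem would give a relation satisfying $\Sigma$ in which $x,y$ agree on $D^a_{13}$ but are linked by no finite subset. We have just excluded this. By Theorem 2, $\rho(\Pi)$ has finite order.

*Case $a\ne1$.* Fix $k\ge1$ and put $d=k|h|$. Let $\Omega$ be the ball of radius $d+2$ around 1 in $G$, for the word metric of $\Gamma\cup\Gamma^{-1}$. It is finite. For each $f\in\Gamma$ choose a permutation $\pi_f$ of $\Omega$ such that $\pi_f(\omega)=\omega f$ whenever $\omega f\in\Omega$.

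Let $M$ be the vector space of functions $\Omega\to\mathbb F_2$. Each letter $f$ acts invertibly on $M$ by $(f\xi)(\omega)=\xi(\pi_f(\omega))$. For $0\le t\le d$, let $N_t$ be the subspace of functions vanishing on the ball of radius $d-t$. For $t<d$, every letter $f$, and every defining relation $fg=l$, we have

$$N_t\subseteq N_{t+1},\qquad f^{\pm1}N_t\subseteq N_{t+1},\qquad(fg+l)M\subseteq N_0. \tag{4}$$

The last inclusion holds because $(f(g\xi))(\omega)=\xi(\omega fg)=(l\xi)(\omega)$ on the ball of radius $d$.

Let $X_1,X_2,X_3$ be independent and uniform in $M$, and put $D^f_{ij}=X_i+fX_j$. This defines a rational distribution $P$ for which $\Sigma$ holds. Its support $R$ is a vector space. Let $o$ be its zero, and let $\sigma$ be the value of the function $D^e_{13}$ at $1\in\Omega$.

Let $E\subseteq R$ have at most $k+1$ points. The equivalences $\sim_{\bar U}$ on $E$ can be computed by starting from equality and repeatedly merging two classes of one hidden variable, as a clause demands. There are at most $k$ merges for each hidden variable, hence at most $d$ in all. We claim that after $t$ merges, any two points equivalent for $\bar U$ have $U$-values which differ by an element of $N_t$.

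This is clear for $t=0$. For the next merge, let $\xi_i$ be the difference of the $X_i$-values of the two points which justify it. A clause $U\to\bar U$ gives difference zero. For a clause from a line, (4) shows that if two of $\xi_i$, $\xi_j$, $\xi_i+f\xi_j$ lie in $N_t$, then the third lies in $N_{t+1}$. For a clause from $fg=l$, (4) gives

$$\xi_1+l\xi_3=(\xi_1+f\xi_2)+f(\xi_2+g\xi_3)+(fg+l)\xi_3\in N_{t+1}.$$

Congruence modulo $N_{t+1}$ is transitive, so the claim follows. Since the elements of $N_d$ vanish at 1, property 2 of Theorem 3 holds.

Now take the point in which $X_3$ is the indicator function of $\{1\}$, $X_2=0$ and $X_1=aX_3$. It agrees with $o$ on $D^a_{13}$. Its $\sigma$-value is $X_3(a)+X_3(1)=1$, because $a\ne1$, whereas $\sigma(o)=0$. This is property 1. By Theorem 3, for every $k\ge1$ the rule $\rho(\Pi)$ fails for a $k$-diverse belief function with rational masses.

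The two cases prove that finiteness of the order is undecidable. Suppose finally that $\kappa\le\varphi$ with $\varphi$ computable, and let $n$ be the number of variables of $\rho(\Pi)$. Then $a\ne1$ exactly when $\rho(\Pi)$ fails for some $\varphi(n)$-diverse belief function with rational masses. Such belief functions can be enumerated, and each can be tested by (1). The instances with $a\ne1$ would thus be recursively enumerable, a contradiction. ∎

## 6 Discussion

Shenoy [13] treated the two ends of the scale, arbitrary and positive belief functions. Kłopotek [7] introduced its first level. Studený [14] compared the rules of different calculi. To our knowledge, no rule separating diverse from arbitrary belief functions was known, apart from the incorrect claim about intersection, and the higher levels have not been studied. Theorem 4 gives infinitely many distinct systems of rules within one calculus and for one definition of independence.

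In probability theory the intersection axiom is governed by connectedness of the support. See Fink [4], Peters [11] and the survey of Boege [2]. Our use of equation (2) is the belief function form of their argument. The earlier part of the proof of Theorem 1, where a pair of points is moved from one value of $B$ to another, was suggested by Gumm's shifting lemma [5].

Implication is undecidable for embedded multivalued dependencies (Herrmann [6]) and for probabilistic conditional independence (Li [9], Kühne and Yashfe [8]). We have borrowed two devices from this line of work: the expression of functional dependencies through duplicated variables, and the geometric encoding of a word problem. Those theorems concern one fixed class of models, and results of that kind would be compatible with all the $L_k$ being equal. The new ingredient here is the pair of Theorems 2 and 3, which ties the order of a rule to the number of points in a deduction.

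Part of Kłopotek's programme survives. Probabilistic belief functions with full support are graphoids, since for them (1) is ordinary conditional independence. By Lemma 2, in a 2-diverse belief function the premises of intersection force every focal set to satisfy $s\perp q\mid p$. In particular the premises (a) of Theorem 1 then give (3), and hence $X\perp Y$, on their own. Together with Example 1, this is a rule of order 2 in three variables.

The restriction to finite frames of *unrestricted* size matters. On a fixed joint frame with $N$ points, $N$-diversity is positivity, so the scale ends there. We have also used non-negativity of masses in Lemmas 1 and 2, and make no claim about the corresponding sets of rules for pseudo-belief functions. The values of $\kappa(n)$ for small $n$ remain to be determined.

## 7 Conclusions

The following hold for Shenoy's conditional independence and proper belief functions on arbitrary finite frames.

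1. No fixed degree of diversity ensures the intersection axiom. In particular the intersection theorem of [7] is false.
2. Diversity in the sense of [7] nevertheless validates a rule which fails for belief functions in general.
3. For every $k\ge1$, some rule in at most $k+10$ variables is valid under $k$-diversity and invalid under $(k-1)$-diversity.
4. It is undecidable whether some degree of diversity suffices for a given rule.
5. When some degree suffices, the least such degree has no computable bound in terms of the number of variables.

## References

[1] B. Ben Yaghlane, Ph. Smets, K. Mellouli: Belief function independence: II. The conditional case. *International Journal of Approximate Reasoning* 31 (2002), 31–75.

[2] T. Boege: On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

[3] R. Fagin: Multivalued dependencies and a new normal form for relational databases. *ACM Transactions on Database Systems* 2 (1977), 262–278.

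[4] A. Fink: The binomial ideal of the intersection axiom for conditional probabilities. *Journal of Algebraic Combinatorics* 33 (2011), 455–463.

[5] H. P. Gumm: *Geometrical Methods in Congruence Modular Algebras*. Memoirs of the American Mathematical Society 286, 1983.

[6] C. Herrmann: On the undecidability of implications between embedded multivalued database dependencies. *Information and Computation* 122 (1995), 221–235. Corrigendum: 204 (2006), 1847–1851.

[7] M. A. Kłopotek: On (anti)conditional independence in Dempster-Shafer theory. arXiv:1707.04277.

[8] L. Kühne, G. Yashfe: On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[9] C. T. Li: Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

[10] J. Pearl, A. Paz: Graphoids: a graph-based logic for reasoning about relevance relations. In: *Advances in Artificial Intelligence II*, North-Holland, 1987, 357–363.

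[11] J. Peters: On the intersection property of conditional independence and its application to causal discovery. arXiv:1403.0408.

[12] J. J. Rotman: *An Introduction to the Theory of Groups*, 4th edition. Springer, 1995.

[13] P. P. Shenoy: Conditional independence in valuation-based systems. *International Journal of Approximate Reasoning* 10 (1994), 203–234.

[14] M. Studený: Formal properties of conditional independence in different calculi of AI. In: *Symbolic and Quantitative Approaches to Reasoning and Uncertainty*, Springer, 1993, 341–348.
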